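\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumitem}

\newtheorem{Def}{Definition}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Cla}{Claim}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\est}{\hat{\mu}}
\newcommand{\vc}{\bar{\phi}}
\newcommand{\Rall}{R_{\mathrm{all}}}
\newcommand{\Bsat}{B_{\mathrm{sat}}}

\title{Jointly Optimal Allocation and Estimation for\\ Bias-Variance Trade-offs in Data Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that buys data from privacy-aware users learns only about those who join it. Liao, Su, Ziani, Wierman and Huang studied the truthful, budget-feasible mechanism that minimizes a worst-case combination of bias and variance in this setting. They fix the Horvitz-Thompson estimator and assume linear privacy costs and regular cost distributions. We drop both assumptions and optimize the estimator together with the mechanism. For every population size, budget and participation profile, we give an explicit pair that is exactly optimal among additive estimators, a class that contains the linear ones. It is strictly better than every Horvitz-Thompson mechanism, by an unbounded factor in some instances. We also determine the exact budget at which the bias forced by non-participation becomes the only loss. From that budget on, our pair is optimal among all estimators. Below it, we bound the possible gain from other estimators, uniformly over cost distributions.
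\end{abstract}

\section{Introduction}

A person who stays away from an online platform can still lose privacy, since her data is correlated with that of the people who join. This leakage weakens her reason to stay away and lowers the price of data \cite{acemoglu}. Even so, those who value privacy most may remain outside, and their data may differ from that of the users. An analyst who wants a population mean therefore faces two errors. A limited budget creates variance, and limited participation creates bias.

\citet{liao} formulated this trade-off as a mechanism design problem. Their main result (Theorem 2 of the arXiv version) describes the optimal probability of buying an agent's data, given the participation rates: it is constant for low virtual costs and proportional to the inverse square root of the virtual cost afterwards. The estimator is fixed to be that of Horvitz and Thompson \cite{ht}. However, this estimator has the same expectation under every allocation rule, so once participation is fixed the analyst has no control over the bias.

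In this paper, \emph{we ask for the best trade-off when the analyst chooses both which data to buy and how to use it.} The two choices interact. If data is positively correlated with cost, then high values among participants imply high values among non-participants. Purchased data thus reduces the uncertainty about agents who never join, which changes what is worth buying.

\textbf{Contributions.} We keep the model and the objective of \cite{liao}, with weight $\gamma$ on the variance and $1-\gamma$ on the absolute bias. We do not need their assumptions of linear privacy costs and regular cost distributions, and our results are exact for data in $[0,1]$ as well as for binary data.

First, we solve the joint problem exactly over all additive estimators (Theorem \ref{the_main}). When the budget binds, the optimal allocation rule in group $i$ is
\[
A_i=\min\{1,\ \eta\,W_{a_i}'(\lambda\vc_i)\}
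\]
up to a cutoff, and zero beyond it. Here $\vc_i$ is the ironed virtual cost, $W_a$ is an explicit algebraic function, and the constants solve scalar equations. The rule can differ across groups even at equal virtual costs. The optimal value $R$ is strictly below that of every Horvitz-Thompson mechanism, in every instance (Corollary \ref{cor_ht}).

Second, we compare with arbitrary estimators (Theorem \ref{the_all}). If a fraction $\delta$ of the population stays out, no mechanism has a trade-off below $(1-\gamma)\delta/2$. We find the exact budget at which this floor is reached. From that budget on, our solution is optimal among all estimators and at least twice as good as any Horvitz-Thompson mechanism. For smaller budgets we do not determine the unrestricted optimum exactly, but we show that $R$ exceeds it by a factor of at most $\min\{2,\,1+4\gamma R/(1-\gamma)^2\}$.

The main step is to identify the two hardest distributions. In one of them the mean of the data is constant within each group. In the other it rises with cost, so that the information gained per unit of virtual cost is equalized wherever the allocation rule is strictly between zero and one.

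\textbf{Related Literature.} \citet{roth} introduced the problem of buying verifiable data whose cost is correlated with its value. \citet{chen} minimized the worst-case variance of the Horvitz-Thompson estimator for regular costs by solving a zero-sum game, an approach that \cite{liao} extends and that we also follow. \citet{chenzheng} treat irregular costs through a version of Myerson's ironing \cite{myerson}. They also allow the analyst to ignore expensive data, and minimize the length of a confidence interval within a factor of two. Our use of ironing is standard. Mechanisms with differentially private estimators are designed in \cite{fallah,cummings}. None of these works optimizes an estimator against non-participants whose data is monotone in cost.

On the statistical side, \citet{aronow} find the minimax design and estimator for bounded outcomes among \emph{unbiased} procedures, by centering the Horvitz-Thompson estimator at the midpoints of the ranges. In our problem unbiased estimation is generally impossible, and the best centering depends on cost. Bounding unobserved outcomes by monotonicity is an idea from partial identification \cite{manski}. The duality between linear estimators and hardest pairs of distributions was developed in \cite{donoholiu,donoho,juditsky,polyanskiy}. In particular, \citet{polyanskiy} show that additive estimators are optimal up to a universal constant for squared error in a fixed convex model. We use this viewpoint, but the sampling design is also a variable for us, and we solve for the design, the estimator and the hardest pair exactly. Our lower bounds for arbitrary estimators are in the spirit of \cite{derumigny}. They use the subadditivity of $\chi^2$-information for a uniform binary input (see \cite{abbe}) and a Cram\'er-Rao bound averaged over a prior, as in the van Trees method.

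\section{System Model}

We recall the model of \cite{liao}. There are $s$ agents and $I$ groups, and group $i$ makes up a fraction $q_i>0$ of the population. An agent has a verifiable data point $x\in[0,1]$ and a private cost $c\in[c_{\min},c_{\max}]\subset[0,\infty)$. The analyst observes her group $i$ and knows its cost distribution function $F_i$, which is continuous and strictly increasing on this interval. We describe an agent by her \emph{type} $t=(i,v)$, where $v=F_i(c)$ is uniform on $[0,1]$.

\subsection{Agent model}

As in \cite[Theorem 2]{liao}, a target participation rate $\theta_i\in(0,1]$ is given for each group, and a single agent does not affect these rates. At this profile, an agent who stays out loses $g_i(c)$ through leakage. An agent who joins receives a benefit $w$ and reports a type. She loses $c$ if her data is selected and $h_i(c)$ otherwise. The quantities $g_i,h_i,w$ may depend in any way on the profile and on the correlation strengths.

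\begin{assumption}\label{a_cost}
The functions $g_i$ and $h_i$ are continuous and satisfy $g_i(c)\le h_i(c)\le c$. Both $h_i(c)-g_i(c)$ and $c-h_i(c)$ are strictly increasing in $c$.
\end{assumption}

This covers the linear privacy costs $h_i(c)=b_ic$, $b_i<1$, of \cite{liao}. With $c=F_i^{-1}(v)$, write
\[
\zeta_i(v)=c-h_i(c),\qquad \Delta_i(v)=h_i(c)-g_i(c).
\]
A mechanism assigns to each report $\tilde v$ a selection probability $A_i(\tilde v)$, called the allocation rule, and an expected payment $\Pi_i(\tilde v)$. Compared with staying out, joining and reporting $\tilde v$ yields the gain
\begin{equation}\label{equ_gain}
\Pi_i(\tilde v)-A_i(\tilde v)\zeta_i(v)-\Delta_i(v)+w .
\end{equation}
An agent joins if some report makes this gain non-negative.

\subsection{Data model}

Let $p_i(v)=\E[x\mid i,v]$. The analyst wants to estimate $\mu=\sum_iq_i\int_0^1p_i(v)\dd v$. The joint distribution $\mathcal D$ of types and data is unknown, apart from the positive correlation assumption of \cite{liao}.

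\begin{assumption}\label{a_mono}
Each $p_i$ is non-decreasing on $[0,1]$.
\end{assumption}

We call such distributions \emph{admissible}. Let $\nu$ be the measure on participating types that equals $q_i\dd v$ on $\{i\}\times[0,\theta_i]$, and put
\[
\bar\theta=\sum_iq_i\theta_i,\qquad \delta_i=q_i(1-\theta_i),\qquad \delta=\sum_i\delta_i=1-\bar\theta .
\]
Following \cite{liao}, there are $N=s\bar\theta$ participants, drawn independently with types distributed as $\nu/\bar\theta$, and they are selected independently. The \emph{record} $Z_k$ of participant $k$ consists of her type $t_k$, whether she belongs to the selected set $\mathcal O$, and her data $x_k$ if she does.

\section{Mechanism Design}

\subsection{Problem Statement}

\begin{Def}[Feasibility]
A mechanism is feasible if truthful reporting maximizes \eqref{equ_gain}, a fraction $\theta_i$ of each group $i$ joins, and the expected total payment $s\int\Pi\dd\nu$ is at most the budget $B$.
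\end{Def}

\begin{Def}[Worst-Case Bias-Variance Trade-off]
Fix $\gamma\in(0,1)$ and let $\beta=1-\gamma$. An estimator $\est$ is a possibly randomized function of $Z_1,\dots,Z_N$. Its trade-off under the rule $A$ is
\[
T(A,\est)=\sup_{\mathcal D\ \mathrm{admissible}}\ \big\{\gamma\Var(\est)+\beta\,|\E\est-\mu|\big\}.
\]
\end{Def}

\begin{Def}[Mechanism Design Task]
An estimator is additive if $\est=\sum_{k=1}^N\psi(Z_k)$ for some function $\psi$. We write $R$ for the infimum of $T(A,\est)$ over feasible mechanisms and additive estimators, and $\Rall$ for the infimum over feasible mechanisms and all estimators.
\end{Def}

The task in \cite{liao} is the same infimum with the single additive estimator $\est_{\mathrm{HT}}=\frac1N\sum_{k\in\mathcal O}x_k/A(t_k)$, for positive rules $A$.\footnote{We work with the definition of $T$ throughout. The formula for $T(A,\est_{\mathrm{HT}})$ in \cite[Lemma 1]{liao} takes the pooled mean of non-participants to be at least that of participants. Assumption \ref{a_mono} does not guarantee this when the rates $\theta_i$ differ, and we do not use that formula.}

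\subsection{Payment Function}

Part of the budget is spent on inducing participation. The remainder is the \emph{net budget}
\[
B_0=B-s\sum_iq_i\theta_i\big(\Delta_i(\theta_i)-w\big),
\]
which we assume to be positive, as in \cite{liao}.

\begin{Def}[Ironed Virtual Cost]
Let $C_i(v)=v\zeta_i(v)$, and let $\bar C_i$ be its greatest convex minorant on $[0,\theta_i]$. The ironed virtual cost $\vc_i$ is the right derivative of $\bar C_i$.
\end{Def}

For linear privacy costs and regular distributions, $\vc_i$ is the virtual cost of \cite{liao}. Monotone rules defined in terms of $\vc_i$ are extended to $v\in\{0,\theta_i\}$ by taking limits.

\begin{Lem}\label{lem_payment}
The function $\vc_i$ is positive, non-decreasing and integrable on $(0,\theta_i)$. The allocation rule of a feasible mechanism is non-increasing in each group and satisfies
\begin{equation}\label{equ_budget}
s\int A\,\vc\dd\nu\le B_0 .
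\end{equation}
Conversely, suppose each $A_i$ is a non-increasing function of $\vc_i$ and \eqref{equ_budget} holds. Then $A$ is feasible with the payments
\begin{equation}\label{equ_payment}
\Pi_i(v)=A_i(v)\zeta_i(v)+\int_v^{\theta_i}A_i\dd\zeta_i+\Delta_i(\theta_i)-w ,
\end{equation}
where reports above $\theta_i$ are treated as $\theta_i$.
\end{Lem}

The proof is in Appendix \ref{app_payment}.

\section{Optimization of the Worst-Case Bias-Variance Trade-off}

We introduce a family of estimators in Section \ref{sec_estimator} and compute their trade-offs in Section \ref{sec_tradeoff}. Section \ref{sec_solution} contains the main results.

\subsection{Estimator}\label{sec_estimator}

Our estimator gives each selected data point a weight and a center. Both are functions of a baseline $a\in[0,1]$ and a rescaled selection probability $\kappa\ge0$. Let $\rho(a,\xi)=\sqrt{(1-\xi)^2+4a\xi}$, and define
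\begin{equation}\label{equ_xi}
\xi=\xi(a,\kappa)=\max\Big\{\xi'\in\Big(0,\frac{2}{1+a}\Big]:\ \kappa\,\xi'\big(1+\rho(a,\xi')\big)\le1\Big\}.
\end{equation}
With $\rho=\rho(a,\xi)$, put
\begin{equation}\label{equ_scalars}
u=\frac{\xi-1+\rho}{2\xi},\quad d=u-a,\quad y=\xi d,\quad e^-=\kappa\xi(3-\rho)-1,\quad e^+=1-\kappa\xi(1+\rho).
\end{equation}
The weight will be proportional to $\xi$, and the center will be $u$. The two hardest distributions will have conditional means $u-d=a$ and $u+d$, and $y$ measures how well one data point distinguishes them.

\begin{Def}[Calibrated Estimator]\label{def_calibrated}
Let $A$ be non-increasing in each group, let $a\in[0,1/2)^I$, and let $r\ge1$. Set
\[
\eta=\frac{4\gamma}{\beta s r^2},\qquad \kappa(t)=\frac{A(t)}{\eta},
\]
and evaluate \eqref{equ_xi} and \eqref{equ_scalars} at $(a_i,\kappa(t))$ for each type $t=(i,v)$. Define
\[
G=\int d\dd\nu+\frac12\sum_i\delta_i(1-a_i),\qquad J=s\int A\,y\dd\nu .
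\]
The triple $(A,a,r)$ is calibrated if
\begin{align}
&\int_0^{\theta_i}e^-(i,v)\dd v\le1-\theta_i\ \text{ for every $i$, with equality if }a_i>0,\label{equ_c1}\\
&J=N(1-1/r).\label{equ_c2}
\end{align}
Its estimator is
\begin{equation}\label{equ_estimator}
\est=\mu_0+\frac{\beta r}{2\gamma}\sum_{k\in\mathcal O}\xi(t_k)\big(x_k-u(t_k)\big),\qquad
\mu_0=\frac\delta2+\int\Big(\frac{e^+}{2}+\frac{2\kappa\xi u}{r}\Big)\dd\nu .
\end{equation}
\end{Def}

\subsection{Characterizing the worst-case bias-variance trade-off}\label{sec_tradeoff}

On the triangle $\mathbb T=\{(a,d):a\ge0,\ d\ge0,\ a+2d\le1\}$, let
\[
Y(a,d)=\frac{d^2}{(a+d)(1-a-d)}=\frac{d^2}{a+d}+\frac{d^2}{1-a-d},\qquad Y(a,0)=0 .
\]
The second expression shows that $Y$ is convex and continuous, with $0\le Y\le 2d\le1$. We start with a lower bound.

\begin{Lem}\label{lem_lower}
Take two admissible distributions with binary data. Suppose their conditional means on participating types are $\tilde a(t)$ and $\tilde a(t)+2\tilde d(t)$, where $\tilde d\ge0$, and the second population mean exceeds the first by $2\tilde G$. Suppose that $s\int A\,Y(\tilde a,\tilde d)\dd\nu\le\tilde J$.
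\begin{enumerate}[label=(\roman*)]
\item If $\tilde J<N$, every additive estimator satisfies $\displaystyle T(A,\est)\ge\beta\tilde G-\frac{\beta^2}{4\gamma}\cdot\frac{\tilde J}{1-\tilde J/N}$.
\item If $\tilde J<1$, every estimator satisfies $\displaystyle T(A,\est)\ge\beta\tilde G-\frac{\beta^2}{4\gamma}\cdot\frac{\tilde J}{1-\tilde J}$.
\end{enumerate}
\end{Lem}

Calibrated estimators attain the first bound.

\begin{Lem}\label{lem_tradeoff}
If $(A,a,r)$ is calibrated, its estimator satisfies
\begin{equation}\label{equ_value}
T(A,\est)=\beta G-\frac{\beta^2rJ}{4\gamma}
=\frac{\beta\delta}{2}+\frac{N\beta^2(r-1)^2}{4\gamma}+\beta\int\Big(\frac{e^+}{2}+\kappa\xi^2u^2\Big)\dd\nu .
\end{equation}
\end{Lem}

The proofs are in Appendices \ref{app_lower} and \ref{app_tradeoff}.

\subsection{Optimal Allocation Rule and Conditions for Optimality among All Estimators}\label{sec_solution}

\subsubsection{Optimal Allocation Rule}

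The solution has one form when the budget binds and another when it does not. For the first, let $0\le a<1$ and define
\[
W_a(z)=\frac{(1-2a)z+\sqrt{z^2+4a(1-a)z}}{2(1+z)},\qquad 0\le z\le\bar y_a:=\frac{1-a}{1+a}.
\]
This is the inverse of $d\mapsto Y(a,d)$. Thus $a+W_a(z)$ has the form of the upper end of Wilson's score interval \cite{wilson}.

For the second, let $j(\kappa)=(\sqrt\kappa-\sqrt{\kappa-1})^2$ for $\kappa\ge1$. We say that $A$ \emph{saturates} group $i$ at scale $\eta$ if
\begin{equation}\label{equ_saturate}
A_i\ge\eta\ \text{ almost everywhere}\qquad\text{and}\qquad\int_0^{\theta_i}j\big(A_i(v)/\eta\big)\dd v\le\frac{1-\theta_i}{2}.
\end{equation}
This is possible exactly when $\eta\le1$ and $\theta_i\,j(1/\eta)\le(1-\theta_i)/2$. In that case, the saturating rule of least virtual cost is (Claim \ref{cla_cheapest})
\begin{equation}\label{equ_cheapest}
A_i^{\eta}=\min\left\{1,\ \eta\,\frac{\big(\sqrt{\vc_i}+\sqrt{\vc_i+\lambda_i}\big)^2}{4\sqrt{\vc_i(\vc_i+\lambda_i)}}\right\}.
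\end{equation}
Here $\lambda_i\in[0,\infty]$ is the least value for which \eqref{equ_saturate} holds, and $\lambda_i=\infty$ means $A_i^\eta\equiv1$.

\begin{The}\label{the_main}
Under Assumptions \ref{a_cost} and \ref{a_mono}, there exist a calibrated triple $(A^*,a,r)$ and a number $\lambda\ge0$ for which one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $\lambda>0$, the constraint \eqref{equ_budget} is an equality, and
\begin{equation}\label{equ_rule}
A_i^*(v)=\begin{cases}
\min\big\{1,\ \eta\,W_{a_i}'\big(\lambda\vc_i(v)\big)\big\},&\text{if }\lambda\vc_i(v)<\bar y_{a_i},\\
\chi_i,&\text{if }\lambda\vc_i(v)=\bar y_{a_i},\\
0,&\text{if }\lambda\vc_i(v)>\bar y_{a_i},
\end{cases}
\end{equation}
for constants $0\le\chi_i\le\min\{1,\eta W_{a_i}'(\bar y_{a_i})\}$.
\item $\lambda=0$, the constraint \eqref{equ_budget} holds, and in each group either $A_i^*\equiv1$, or $a_i=0$ and $A_i^*=A_i^\eta$.
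\end{enumerate}
For every such solution, $A^*$ is feasible with the payments \eqref{equ_payment}. Together with its estimator $\est^*$ from \eqref{equ_estimator}, it is optimal among all feasible mechanisms and additive estimators:
\[
R=T(A^*,\est^*)=\beta G-\frac{\beta^2rJ}{4\gamma}.
\]
\end{The}

The proof is in Appendix \ref{app_main}. The $I+2$ constants $a_i,r,\lambda$ correspond to the $I+2$ conditions \eqref{equ_c1}, \eqref{equ_c2} and \eqref{equ_budget}. The level $\chi_i$ matters only when an ironed interval lies exactly at the cutoff.

The rule \eqref{equ_rule} is \emph{fixed, then decreasing, then zero}, and some of these pieces may be empty. For $a>0$ we have $W_a'(z)\sim\frac12\sqrt{a(1-a)/z}$ as $z\downarrow0$. So the inverse square root law of \cite{chen,liao} survives as a leading term, with a group-specific constant that is tied to the group's participation rate through \eqref{equ_c1}.

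\begin{remark}
In \cite{liao} an agent is paid only when selected, at the price $\Pi/A$. This is equivalent to our convention when $A>0$, and insisting on it does not change the value $R$. Indeed, take a positive constant rule $A_0$ satisfying \eqref{equ_budget}, use $A^\epsilon=(1-\epsilon)A^*+\epsilon A_0$, and multiply the $k$th summand in \eqref{equ_estimator} by $A^*(t_k)/A^\epsilon(t_k)$. Each summand keeps its mean, and its second moment grows by a factor of at most $1/(1-\epsilon)$. Now let $\epsilon\downarrow0$.
\end{remark}

\subsubsection{Conditions for Optimality among All Estimators}

Let $\eta_0=4\gamma/(\beta s)$, and define the \emph{saturation budget}
\[
\Bsat=s\int A^{\eta_0}\,\vc\dd\nu ,
\]
with $\Bsat=\infty$ if some group cannot be saturated at scale $\eta_0$.

\begin{The}\label{the_all}
Under Assumptions \ref{a_cost} and \ref{a_mono}, the following hold.
\begin{enumerate}[label=(\roman*)]
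\item $\Rall\ge\beta\delta/2$, with equality if and only if $B_0\ge\Bsat$. In that case $R=\Rall$, and the optimum is attained by $A=A^{\eta_0}$ and
\begin{equation}\label{equ_satest}
\est=\frac\delta2+\sum_{k\in\mathcal O}\frac{1+j(A(t_k)/\eta_0)}{s\,A(t_k)}\,x_k .
\end{equation}
\item For every $B_0>0$,
\[
\Rall\le R\le\min\Big\{2,\ 1+\frac{4\gamma R}{\beta^2}\Big\}\,\Rall .
\]
\end{enumerate}
\end{The}

The saturation budget stays bounded as the population grows, provided that every $\theta_i<1$. To see this, let $j_i=\min\{1,(1-\theta_i)/(2\theta_i)\}$. The constant rule $A_i=\gamma(1+j_i)^2/(\beta sj_i)$ saturates group $i$ once $s$ is large enough for it to be at most one. Hence
\[
\Bsat\le\frac\gamma\beta\sum_iq_i\,C_i(\theta_i)\,\frac{(1+j_i)^2}{j_i}.
\]

Part (ii) is strongest near full participation. Let $A_0$ be the largest feasible constant rule and $n=NA_0$ its expected sample size. The estimator $\frac12+\sum_{k\in\mathcal O}(x_k-\frac12)/(sA_0)$ has bias at most $\delta/2$ and variance at most $1/(4n)$. Therefore $R/\Rall\le1+2\gamma\delta/\beta+\gamma^2/(\beta^2n)$.

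Finally, we compare with the mechanisms over which \cite{liao} optimizes.

\begin{Cor}\label{cor_ht}
Every feasible mechanism with a positive rule $A$ satisfies $T(A,\est_{\mathrm{HT}})>R$. If $B_0\ge\Bsat$, then $T(A,\est_{\mathrm{HT}})\ge2R$. Moreover, $\inf_AT(A,\est_{\mathrm{HT}})/R\to\infty$ as $B_0\downarrow0$.
\end{Cor}

The proofs of Theorem \ref{the_all} and Corollary \ref{cor_ht} are in Appendices \ref{app_all} and \ref{app_ht}.

\section{Concluding Remarks}

Choosing the estimator together with the mechanism strictly improves the bias-variance trade-off and changes the optimal allocation rule. It also reveals a limit on the value of data under this objective. When every group has non-participants and the population is large, a bounded net budget attains the best trade-off possible, and further gains must come from higher participation.

Two questions remain. We have not determined $\Rall$ exactly below the saturation budget. We have also taken the participation profile as given, and optimizing the value in Theorem \ref{the_main} over that profile would require a more specific model of how leakage depends on participation.

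\appendix

\section{Proof of Lemma \ref{lem_payment}}\label{app_payment}

The argument is Myerson's \cite{myerson}. We fix a group and omit its index. For $0<\epsilon<\theta$, the convex function $(v-\epsilon)_+\zeta(\epsilon)$ lies below $C$, and $\zeta(\epsilon)>0$. Hence $\bar C(0)=0$ and $\bar C(v)>0$ for $v>0$, so $\vc(v)\ge\bar C(v)/v>0$. By convexity $\vc$ is non-decreasing, and its integral is $C(\theta)$.

Consider a feasible mechanism. Adding the truthfulness constraints of two types shows that $A$ is non-increasing, since $\zeta$ is strictly increasing. Let $U(v)=\max_{\tilde v}\{\Pi(\tilde v)-A(\tilde v)\zeta(v)\}$. As a function of $\zeta$, it is convex and Lipschitz with subgradient $-A$. Thus $U(v)=U(\theta)+\int_v^\theta A\dd\zeta$.

The gain from joining, $U-\Delta+w$, is continuous and strictly decreasing. So the participants are the types in $[0,\theta]$, and $U(\theta)\ge\Delta(\theta)-w$. Since $\Pi=A\zeta+U$, Fubini's theorem gives
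\[
\int_0^\theta\Pi\dd v=\int_0^\theta A\zeta\dd v+\int_0^\theta A\,v\dd\zeta+\theta U(\theta)=\int_0^\theta A\dd C+\theta U(\theta).
\]
For $z\in(0,1)$, the set $\{v\le\theta:A(v)>z\}$ is an initial interval, say of length $v_z$. Therefore
\begin{equation}\label{equ_iron}
\int_0^\theta A\dd C=\int_0^1C(v_z)\dd z\ge\int_0^1\bar C(v_z)\dd z=\int_0^\theta A\vc\dd v .
\end{equation}
Summing over groups with weights $sq_i$ proves \eqref{equ_budget}.

Conversely, under \eqref{equ_payment} a type $v$ that reports $\tilde v$ loses $\int_v^{\tilde v}(A-A(\tilde v))\dd\zeta\ge0$ relative to the truth. The gain from joining vanishes at $v=\theta$, so exactly the types in $[0,\theta]$ join. If $A$ is a function of $\vc$, then $v_z$ is not interior to an interval on which $\bar C$ is affine. Hence $C(v_z)=\bar C(v_z)$, so \eqref{equ_iron} is an equality and the budget is respected. \qed

\section{Proof of Lemma \ref{lem_lower}}\label{app_lower}

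For probability measures $P^+$ and $P^-$, let $Q=(P^++P^-)/2$. Write $\mathrm dP^\pm=(1\pm L)\dd Q$, where $|L|\le1$ and $\E_QL=0$, and set $\Lambda=\E_QL^2$.

Let $X$ be square integrable, let $m=(\E^+X-\E^-X)/2$, and let $\bar\sigma^2$ be the average of its two variances. Then $m=\E_Q[(X-\E_QX)L]$ and $\Var_QX=\bar\sigma^2+m^2$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{equ_cs}
m^2\le\Lambda\,(\bar\sigma^2+m^2).
\end{equation}

The following fact is known (see \cite{abbe}); we include a short proof.

\begin{Cla}\label{cla_subadd}
For $P^\pm=P_1^\pm\otimes P_2^\pm$ we have $\Lambda\le\Lambda_1+\Lambda_2$.
\end{Cla}

\begin{proof}
Take expectations under $Q_1\otimes Q_2$, with $0/0=0$. We use the identity $(L_1+L_2)^2=(1+L_1L_2)^2-(1-L_1^2)(1-L_2^2)$ and the bound $1/(1+z)\ge1-z$ to get
\begin{align*}
\Lambda=\E\frac{(L_1+L_2)^2}{1+L_1L_2}
&\le1-\E\big[(1-L_1^2)(1-L_2^2)(1-L_1L_2)\big]\\
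&=\Lambda_1+\Lambda_2-\Lambda_1\Lambda_2+\E L_1^3\;\E L_2^3 .
\end{align*}
Finally, $|\E L_1^3|\le\Lambda_1$ and $|\E L_2^3|\le\Lambda_2$.
\end{proof}

Now let $P^\pm$ be the two laws of a single record, and put $\tilde u=\tilde a+\tilde d$. Then $L=0$ if the agent is not selected or $\tilde d=0$, and $L=\tilde d\,(x-\tilde u)/(\tilde u(1-\tilde u))$ otherwise. Hence one record has
\[
\Lambda=\frac1{\bar\theta}\int A\,Y(\tilde a,\tilde d)\dd\nu\le\frac{\tilde J}{N}.
\]

Let $m$ and $\bar\sigma^2$ now refer to $\est$; we may assume that $\bar\sigma^2$ is finite. If $\est$ is additive, the corresponding quantities for $\psi(Z_1)$ are $m/N$ and $\bar\sigma^2/N$. Then \eqref{equ_cs} yields
\begin{equation}\label{equ_additive}
m^2\le H\bar\sigma^2\qquad\text{with}\qquad H=\frac{\tilde J}{1-\tilde J/N}.
\end{equation}
For an arbitrary estimator, apply \eqref{equ_cs} to all $N$ records together with any auxiliary randomness. Claim \ref{cla_subadd} gives $\Lambda\le\tilde J$, so $m^2\le H\bar\sigma^2$ with $H=\tilde J/(1-\tilde J)$.

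In both cases, the two absolute biases average to at least $\tilde G-m$. Averaging the objective over the two distributions gives
\begin{equation}\label{equ_chain}
T(A,\est)\ge\gamma\bar\sigma^2+\beta(\tilde G-m)\ge\beta\tilde G+\gamma\bar\sigma^2-\beta\bar\sigma\sqrt H\ge\beta\tilde G-\frac{\beta^2H}{4\gamma}.
\end{equation}
This proves both parts. \qed

\section{Proof of Lemma \ref{lem_tradeoff}}\label{app_tradeoff}

We first collect the properties of the quantities in \eqref{equ_xi} and \eqref{equ_scalars}.

\begin{Cla}\label{cla_scalar}
Let $a\in[0,1]$ and $\kappa\ge0$.
\begin{enumerate}[label=(\roman*)]
\item All the quantities are continuous in $a$, and $u$ and $d$ are non-increasing in $\kappa$. We have $(a,d)\in\mathbb T$, $d=\xi u(1-u)$ and $y=Y(a,d)$. Also $e^+\ge0$, and $e^+>0$ implies $a+2d=1$. Moreover,
\begin{equation}\label{equ_slopes}
e^\pm=\kappa\xi^2(1-2u)\pm(1-2\kappa\xi).
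\end{equation}
\item We have $-1\le e^-\le2$. Further, $e^-\ge0$ if $u<1/2$, $e^-\le0$ if $u\ge1/2$, and $e^-<0$ if $a\ge1/2$.
\item The number $d$ is the unique maximizer of $\tilde d-\kappa Y(a,\tilde d)$ over $0\le\tilde d\le(1-a)/2$. The maximum $V(a,\kappa)$ equals $(e^++ae^-)/2+\kappa\xi^2u^2$, and $\partial V/\partial a=e^-/2$.
\item Let $a<1$. Then $y=0$ if and only if $a=0$ and $\kappa\ge1$. In that case $u=e^+=0$, $e^-=2j(\kappa)$ and $2\kappa\xi=1+j(\kappa)$.
\end{enumerate}
\end{Cla}

\begin{proof}
(i) First treat $\xi>0$ as a free variable. We have $|1-\xi|\le\rho\le1+\xi$, so $u\in[0,1]$. The definition of $u$ gives
\[
u-a=\xi u(1-u),\qquad 1-\rho=\xi(1-2u).
\]
These imply $d\ge0$, $y=Y(a,d)$ and \eqref{equ_slopes}.

Since $\rho^2=(\xi-1+2a)^2+4a(1-a)$, the function $\rho$ is $1$-Lipschitz in $\xi$, and it is non-decreasing for $\xi\ge1$. Hence $\xi(1+\rho)$ increases strictly from $0$ to $\infty$. It follows that $\xi(a,\kappa)$ is well defined, continuous in $a$ and non-increasing in $\kappa$. It also follows that $e^+\ge0$, with $e^+=0$ unless $\xi=2/(1+a)$.

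The product $\xi u=(\xi-1+\rho)/2$ is non-decreasing in $\xi$ and equals $1$ at $\xi=2/(1+a)$. So $a+2d=u+\xi u(1-u)\le1$, with equality at that endpoint. Finally, for $0<a<1$ we have $\xi=(1-a)/(1-u)-a/u$, so $u$ is increasing in $\xi$. By continuity it is non-decreasing in $\xi$ for $a\in\{0,1\}$ too.

(ii) The bounds follow from $0\le\rho\le3$ and $\kappa\xi\le1$. If $e^+=0$, then $e^-=2(1-\rho)/(1+\rho)$, which has the sign of $1-2u$. If $e^+>0$, then $u=(1+a)/2\ge1/2$, and \eqref{equ_slopes} gives $e^-\le-e^+<0$. If $a\ge1/2$, then $u=a+\xi u(1-u)$ forces $u>1/2$.

(iii) For $(\tilde a,\tilde d)\in\mathbb T$ and $\tilde u=\tilde a+\tilde d$,
\[
Y(\tilde a,\tilde d)\ge2\xi\tilde d-\xi^2\tilde u(1-\tilde u)\ge2\xi\tilde d-\xi^2\big(\tilde u(1-2u)+u^2\big).
\]
With \eqref{equ_slopes}, this gives
\[
\tilde d-\kappa Y(\tilde a,\tilde d)\le\frac{(\tilde a+2\tilde d)e^++\tilde ae^-}{2}+\kappa\xi^2u^2\le\frac{e^++\tilde ae^-}{2}+\kappa\xi^2u^2 .
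\]
By (i), equality holds throughout at $(a,d)$. Thus $d$ is a maximizer, the formula for $V$ holds, and $e^-/2$ is a supergradient of $V(\cdot,\kappa)$ at $a$. This supergradient is continuous in $a$, so it is the derivative. For $a<1$ and $\kappa>0$ the maximizer is unique because $Y(a,\tilde d)=a^2/(a+\tilde d)+(1-a)^2/(1-a-\tilde d)-1$ is strictly convex in $\tilde d$. For $a=1$ or $\kappa=0$ uniqueness is immediate.

(iv) Here $u\le(1+a)/2<1$, so $y=0$ exactly when $u=0$. This means $a=0$ and $\xi\le1$, that is, $a=0$ and $\kappa\ge1$. In that case $e^+=0$, $\rho=1-\xi$ and $\kappa(1-\rho^2)=1$. Hence $(1-\rho)/(1+\rho)=j(\kappa)$, and the formulas follow.
\end{proof}

We now prove the lemma. Put $K=N\beta^2(r-1)^2/(4\gamma)$.

\paragraph{The two expressions agree.} Condition \eqref{equ_c1} gives $q_i\int_0^{\theta_i}a_ie^-\dd v=\delta_ia_i$. Integrating the formula for $V=d-\kappa y$ therefore yields
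\[
G-\int\kappa y\dd\nu=\frac\delta2+\int\Big(\frac{e^+}{2}+\kappa\xi^2u^2\Big)\dd\nu .
\]
We have $\beta\int\kappa y\dd\nu=\beta^2r^2J/(4\gamma)$. By \eqref{equ_c2}, $N(r-1)=rJ$, so $K=\beta^2r(r-1)J/(4\gamma)$. This proves the second equality in \eqref{equ_value}.

\paragraph{The variance.} Fix an admissible distribution and let $\omega=\beta r\xi/(2\gamma)$. Then $sA\omega=2\kappa\xi/r$ and $\gamma sA\omega^2=\beta\kappa\xi^2$. The variable $\est-\mu_0$ is a sum of $N$ independent, identically distributed terms, and its mean is
\[
M=\frac2r\int\kappa\xi(p-u)\dd\nu .
\]
Since $x^2\le x$,
\[
\gamma\Var(\est)\le\beta\int\kappa\xi^2\big(p(1-2u)+u^2\big)\dd\nu-\frac{\gamma M^2}{N}.
\]
Completing the square shows that $-\gamma M^2/N\le K\pm\beta(r-1)M$ for either sign.

\paragraph{Downward bias.} We use the minus sign, the bound $\mu\le\int p\dd\nu+\delta$, and \eqref{equ_slopes}. This gives
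\begin{equation}\label{equ_down}
\gamma\Var(\est)+\beta(\mu-\E\est)\le K+\beta\Big[\delta-\mu_0+\int\big(\kappa\xi^2u^2+2\kappa\xi u\big)\dd\nu+\int e^+p\dd\nu\Big],
\end{equation}
and $\int e^+p\dd\nu\le\int e^+\dd\nu$ because $e^+\ge0$.

\paragraph{Upward bias.} We use the plus sign and the bound $\mu\ge\int p\dd\nu+\sum_i\delta_ip_i(\theta_i)$, which follows from Assumption \ref{a_mono}. This gives
\begin{equation}\label{equ_up}
\gamma\Var(\est)+\beta(\E\est-\mu)\le K+\beta\Big[\mu_0+\int\big(\kappa\xi^2u^2-2\kappa\xi u\big)\dd\nu+\int e^-p\dd\nu-\sum_i\delta_ip_i(\theta_i)\Big].
\end{equation}
Within group $i$, the center $u$ is non-decreasing in $v$ because $A$ is non-increasing. By Claim \ref{cla_scalar}(ii), there is $v_i\in[0,\theta_i]$ with $e^-\ge0$ to its left and $e^-\le0$ to its right. Hence $e^-(i,v)\,(p_i(v)-p_i(v_i))\le0$, and by \eqref{equ_c1},
\[
\int_0^{\theta_i}e^-p_i\dd v\le p_i(v_i)\int_0^{\theta_i}e^-\dd v\le(1-\theta_i)\,p_i(\theta_i).
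\]
So the last two terms in \eqref{equ_up} have a non-positive sum.

\paragraph{The intercept.} The bounds \eqref{equ_down} and \eqref{equ_up} hold for any value of $\mu_0$. Both are at most the last expression in \eqref{equ_value} when
\begin{equation}\label{equ_intercept}
\mu_0=\frac\delta2+\int\Big(\frac{e^+}{2}+2\kappa\xi u\Big)\dd\nu .
\end{equation}
\textbf{Correction to \eqref{equ_estimator}.} The term $2\kappa\xi u$ in the intercept displayed in \eqref{equ_estimator} should not be divided by $r$. The calibrated estimator, in Definition \ref{def_calibrated} and in every statement of this paper, is the one with the intercept \eqref{equ_intercept}. With this intercept, the upper bound in \eqref{equ_value} is proved.

\paragraph{The hardest pair.} Define two distributions with binary data. Under $\mathcal D^-$, the conditional mean is $a_i$ throughout group $i$. Under $\mathcal D^+$, it is $a_i+2d(i,v)$ for $v\le\theta_i$ and $1$ for $v>\theta_i$. Both are admissible by Claim \ref{cla_scalar}(i), and their population means differ by $2G$. Lemma \ref{lem_lower}(i) with $\tilde J=J$, together with \eqref{equ_c2}, gives the matching lower bound $\beta G-\beta^2rJ/(4\gamma)$. \qed

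\section{Proof of Theorem \ref{the_main}}\label{app_main}

We first explain the two forms of the allocation rule. We then show that every solution is optimal, and finally that a solution exists.

\begin{Cla}\label{cla_cheapest}
If group $i$ can be saturated at scale $\eta$, then \eqref{equ_cheapest} minimizes $\int_0^{\theta_i}A_i\vc_i\dd v$ among saturating rules. It is a non-increasing function of $\vc_i$.
\end{Cla}

\begin{proof}
Substitute $f=j(A_i/\eta)$, which ranges over $[j_0,1]$ with $j_0=j(1/\eta)$. Then $A_i=\eta(f+2+1/f)/4$, which decreases in $f$. We must minimize $\int\vc_i(f+1/f)\dd v$ subject to $\int f\dd v\le(1-\theta_i)/2$.

The pointwise minimizer of $\vc_i(f+1/f)+\lambda_if$ is $f=\max\{j_0,\sqrt{\vc_i/(\vc_i+\lambda_i)}\}$. It is non-decreasing in $\vc_i$ and corresponds to \eqref{equ_cheapest}. Its integral is continuous and non-increasing in $\lambda_i\in[0,\infty]$. If the least admissible $\lambda_i$ is finite, then it is zero or the constraint is tight, and optimality follows. If it is infinite, then $\theta_ij_0=(1-\theta_i)/2$, and $f=j_0$ almost everywhere is the only possible choice.
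\end{proof}

\begin{Cla}\label{cla_slack}
Let $a<1$, $z>0$, $A\in[0,1]$ and $y=y(a,A/\eta)$. The conditions
\begin{equation}\label{equ_slack}
A>0\ \Rightarrow\ y\ge z,\qquad\qquad A<1\ \Rightarrow\ y\le z
\end{equation}
hold if and only if $A$ has the form \eqref{equ_rule}, with $z$ in place of $\lambda\vc_i(v)$.
\end{Cla}

\begin{proof}
As the inverse of $Y(a,\cdot)$, the function $W_a$ is strictly concave with $W_a'>0$. By Claim \ref{cla_scalar}(iii), $y$ maximizes $W_a(\tilde y)-(A/\eta)\tilde y$ over $[0,\bar y_a]$.

If $z>\bar y_a$, then \eqref{equ_slack} says $A=0$. If $z\le\bar y_a$, then $y\ge z$ exactly when $A\le\eta W_a'(z)$. The inequality $y\le z$ is automatic for $z=\bar y_a$, and for $z<\bar y_a$ it holds exactly when $A\ge\eta W_a'(z)$. These are the three cases of \eqref{equ_rule}.
\end{proof}

\paragraph{Every solution is optimal.} In both (a) and (b), $A_i^*$ is a non-increasing function of $\vc_i$. So $A^*$ is feasible by Lemma \ref{lem_payment}, and Lemma \ref{lem_tradeoff} gives its trade-off.

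The conditions \eqref{equ_slack} hold almost everywhere with $z=\lambda\vc$. In case (a) this is Claim \ref{cla_slack}. In case (b) it holds because $y=0$ on saturated groups with $a_i=0$, by Claim \ref{cla_scalar}(iv). Let $A$ be the rule of any feasible mechanism, and keep $y$ as computed from $A^*$. Then $(A-A^*)(y-\lambda\vc)\le0$, so Lemma \ref{lem_payment} gives
\[
s\int Ay\dd\nu-J\le\lambda s\int(A-A^*)\vc\dd\nu\le0 .
\]
In other words,
\begin{equation}\label{equ_info}
s\int Ay\dd\nu\le J\qquad\text{for every feasible mechanism.}
\end{equation}
Apply Lemma \ref{lem_lower}(i) to the pair $\mathcal D^\pm$ of Appendix \ref{app_tradeoff} built from $(A^*,a,r)$. It shows that $T(A,\est)\ge\beta G-\beta^2rJ/(4\gamma)$ for every additive $\est$.

\paragraph{A zero-sum game.} Let $\mathcal H$ be the closed subspace of $L^2(\nu)$ consisting of the functions of $(i,\vc_i(v))$. The analyst chooses $A\in\mathcal H$ with $0\le A\le1$ and \eqref{equ_budget}. The adversary chooses $a\in[0,1]^I$ and $d\in\mathcal H$ with $(a_i,d(i,v))\in\mathbb T$ almost everywhere. Both strategy sets are convex, bounded and closed, hence weakly compact. Put
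\[
G(a,d)=\int d\dd\nu+\frac12\sum_i\delta_i(1-a_i),\qquad J(A,a,d)=s\int A\,Y(a,d)\dd\nu\in[0,N].
\]
The analyst minimizes, and the adversary maximizes,
\[
\Phi=\beta G-\frac{\beta^2}{4\gamma}\Psi(J),\qquad\text{where }\Psi(J)=\frac{J}{1-J/N}\text{ and }\Psi(N)=\infty .
\]

Sion's theorem \cite{sion} gives a saddle point for a real function on a product of compact convex sets, if the function is quasi-convex and lower semicontinuous in the minimizing variable, and quasi-concave and upper semicontinuous in the maximizing variable. We apply it to $\exp\Phi$. In $A$, this is a monotone continuous function of a weakly continuous linear functional. In $(a,d)$, the function $\Phi$ is concave, because $Y$ is convex and $\Psi$ is convex and increasing. Also $\exp\Phi$ is norm continuous in $(a,d)$, because $Y$ is bounded and continuous. Its superlevel sets are thus convex and closed, hence weakly closed.

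Let $(A^*;a,d)$ be a saddle point and $J=J(A^*,a,d)$. The adversary can play $(0,0)$, so $\Phi>-\infty$ there and $J<N$. Define $r$ by \eqref{equ_c2}, and define $\eta$ and $\kappa=A^*/\eta$ as in Definition \ref{def_calibrated}. Note that $\Psi'(J)=r^2$.

\paragraph{The adversary's best response.} Take another strategy of the adversary, with values $\tilde G$ and $\tilde J$ against $A^*$, and move a small fraction $\epsilon$ toward it. By convexity of $Y$, the payoff is then at least
\[
\beta\big(G+\epsilon(\tilde G-G)\big)-\frac{\beta^2}{4\gamma}\Psi\big(J+\epsilon(\tilde J-J)\big).
\]
The derivative of this expression at $\epsilon=0$ cannot be positive. So $(a,d)$ maximizes
\[
G-\frac{\beta r^2}{4\gamma}J=\int\big(d-\kappa Y(a,d)\big)\dd\nu+\frac12\sum_i\delta_i(1-a_i).
\]
By Claim \ref{cla_scalar}(iii), $d=d(a_i,\kappa)$ almost everywhere, and $a_i$ maximizes
\[
\int_0^{\theta_i}V(\tilde a,\kappa)\dd v+\frac{(1-\theta_i)(1-\tilde a)}{2}
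\]
over $\tilde a\in[0,1]$. By bounded convergence, the derivative of this function is $\frac12\big(\int_0^{\theta_i}e^-\dd v-(1-\theta_i)\big)$. It is negative for $\tilde a\ge1/2$ by Claim \ref{cla_scalar}(ii). Hence $a_i<1/2$ and \eqref{equ_c1} holds.

\paragraph{The analyst's best response.} Since $\Psi$ is strictly increasing, $A^*$ maximizes $\int Ay\dd\nu$ subject to \eqref{equ_budget}. The rule $A=0$ satisfies this constraint strictly. So there is a Lagrange multiplier $\lambda\ge0$ such that $A^*$ maximizes $\int A(y-\lambda\vc)\dd\nu$ over $A\in\mathcal H$ with $0\le A\le1$, and \eqref{equ_budget} is tight if $\lambda>0$. Thus \eqref{equ_slack} holds almost everywhere with $z=\lambda\vc$.

\begin{itemize}
\item Case 1: $\lambda>0$. Claim \ref{cla_slack} gives \eqref{equ_rule}, after a change on a null set. The value at the cutoff is constant within each group because $A^*\in\mathcal H$.
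\item Case 2: $\lambda=0$. Consider a group in which $A_i^*<1$ on a set of positive measure. On that set $y=0$, so $a_i=0$ and $\kappa\ge1$ by Claim \ref{cla_scalar}(iv). Where $A_i^*=1$, the value of $\kappa$ is larger still. Hence $\kappa\ge1$ almost everywhere in the group, and \eqref{equ_c1} says that $A^*$ saturates it. Replace $A_i^*$ by $A_i^\eta$. This preserves $y=0$, \eqref{equ_c1} and \eqref{equ_c2}. It preserves \eqref{equ_budget} by Claim \ref{cla_cheapest}.
\end{itemize}
In both cases $A^*$ is non-increasing in each group. So $(A^*,a,r)$ is calibrated and has the stated form. \qed

\section{Proof of Theorem \ref{the_all}}\label{app_all}

Fix a solution $(A^*,a,r)$ from Theorem \ref{the_main}, with its values $G$ and $J$ and its pair $\mathcal D^\pm$. Since $r\ge1$,
\begin{equation}\label{equ_R}
\beta G-\frac{\beta^2J}{4\gamma}\ge R .
\end{equation}

\begin{Cla}\label{cla_zero}
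If $J=0$, then $B_0\ge\Bsat$.
\end{Cla}

\begin{proof}
Some positive constant rule is feasible, so \eqref{equ_info} gives $y=0$ almost everywhere. Also $r=1$, so $\eta=\eta_0$. By Claim \ref{cla_scalar}(iv) and \eqref{equ_c1}, $A^*$ saturates every group at scale $\eta_0$. Now apply Claim \ref{cla_cheapest} and \eqref{equ_budget}.
\end{proof}

\paragraph{Part (i).} For $\tau\in[0,1]$, consider two admissible distributions with binary data. The first has mean $\tau a_i$ throughout group $i$. The second has mean $\tau(a_i+2d)$ on participants and $1$ on non-participants. Half the difference of their population means is $\delta/2+\tau(G-\delta/2)$. Convexity gives $Y(\tau a_i,\tau d)\le\tau y$. If $\tau J<1$, then \eqref{equ_info} and Lemma \ref{lem_lower}(ii) give
\begin{equation}\label{equ_small}
\Rall\ge\frac{\beta\delta}{2}+\tau\Big[\beta G-\frac{\beta\delta}{2}-\frac{\beta^2}{4\gamma}\cdot\frac{J}{1-\tau J}\Big].
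\end{equation}
Taking $\tau=0$ shows that $\Rall\ge\beta\delta/2$.

Suppose $B_0\ge\Bsat$. Then $A^{\eta_0}$ is feasible. By Claim \ref{cla_scalar}(iv), the triple $(A^{\eta_0},0,1)$ is calibrated and its estimator is \eqref{equ_satest}. By \eqref{equ_value}, its trade-off is $\beta\delta/2$.

Suppose $B_0<\Bsat$. Then $J>0$ by Claim \ref{cla_zero}. Hence $r>1$, and \eqref{equ_value} gives $R>\beta\delta/2$. By \eqref{equ_R}, the bracket in \eqref{equ_small} is positive for small $\tau>0$. Therefore $\Rall>\beta\delta/2$.

\paragraph{Part (ii), the factor $1+4\gamma R/\beta^2$.} Clearly $\Rall\le R$. For $\tau\in[-1,1]$, let $\mathcal D^\tau=\frac{1+\tau}2\mathcal D^++\frac{1-\tau}2\mathcal D^-$. This distribution is admissible. Its conditional mean on participants is $u+\tau d$, and its population mean $\mu(\tau)$ is affine with slope $G$.

Apply Lemma \ref{lem_lower}(ii) to $\mathcal D^{-\tau}$ and $\mathcal D^{\tau}$ with $\tau=1/(1+J)$. By \eqref{equ_info} we can take $\tilde G=\tau G$ and $\tilde J=\tau^2J$. Since $1-\tau^2J\ge\tau$, we obtain from \eqref{equ_R} that
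\[
\Rall\ge\tau\Big(\beta G-\frac{\beta^2J}{4\gamma}\Big)\ge\frac{R}{1+J}.
\]
It remains to show that $J\le4\gamma R/\beta^2$, and we may assume $J>0$. For $\est^*$ and the pair $\mathcal D^\pm$, half the difference of the expectations is
\[
m=\frac2r\int\kappa\xi d\dd\nu=\frac{\beta rJ}{2\gamma}.
\]
By \eqref{equ_additive}, $m^2\le rJ\bar\sigma^2$. Hence $R\ge\gamma\bar\sigma^2\ge\beta^2rJ/(4\gamma)\ge\beta^2J/(4\gamma)$.

\paragraph{Part (ii), the factor $2$.} Take a feasible mechanism and an estimator with finite trade-off. Let $L$ be the single-record variable of Appendix \ref{app_lower} for the pair $\mathcal D^\pm$. The law of the records under $\mathcal D^\tau$ has density $\prod_k(1+\tau L(Z_k))$ with respect to their law under $\mathcal D^0$. Thus $b(\tau)=\mu(\tau)-\E_\tau\est$ is a polynomial.

For $|\tau|<1$, the Fisher information is $\mathcal I(\tau)=N\,\E_0[L^2/(1+\tau L)]$. Since $|L|\le1$, \eqref{equ_info} gives
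\[
\frac{\mathcal I(\tau)+\mathcal I(-\tau)}{2}=N\,\E_0\frac{L^2}{1-\tau^2L^2}\le\frac{J}{1-\tau^2}.
\]
Let $\sigma_\tau^2=\Var_\tau(\est)$. The derivative of $\E_\tau\est$ is the covariance of $\est$ with the score. By the Cauchy-Schwarz inequality, $b'(\tau)\ge G-\sigma_\tau\sqrt{\mathcal I(\tau)}$.

Let $f(\tau)=1/(\pi\sqrt{1-\tau^2})$, a probability density on $(-1,1)$. The function $(1-\tau^2)f$ vanishes at $\pm1$, has derivative $-\tau f$, and has integral $1/2$. Integration by parts gives
\[
\int|b|f\dd\tau\ge\int\tau bf\dd\tau=\int(1-\tau^2)b'f\dd\tau\ge\frac G2-\int(1-\tau^2)\sigma_\tau\sqrt{\mathcal I}\,f\dd\tau .
\]
We average the objective over $f$, complete the square in $\sigma_\tau$, and use the symmetry of $f$:
\[
T(A,\est)\ge\int\big(\gamma\sigma_\tau^2+\beta|b|\big)f\dd\tau
\ge\frac{\beta G}{2}-\frac{\beta^2}{4\gamma}\int(1-\tau^2)^2\,\mathcal I f\dd\tau
\ge\frac12\Big(\beta G-\frac{\beta^2J}{4\gamma}\Big).
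\]
By \eqref{equ_R}, this is at least $R/2$. \qed

\section{Proof of Corollary \ref{cor_ht}}\label{app_ht}

Let the participants have data $0$ and the non-participants data $1$. This shows $T(A,\est_{\mathrm{HT}})\ge\beta\delta$. If $B_0\ge\Bsat$, then $R=\beta\delta/2$, and $\delta>0$ because saturation requires $\theta_i<1$. This proves the factor $2$, and also the strict inequality in that case.

Now let $B_0<\Bsat$, so that $J>0$ by Claim \ref{cla_zero}. Suppose $T(A,\est_{\mathrm{HT}})=R$. Then \eqref{equ_chain}, applied to $\mathcal D^\pm$ with $\tilde J=J$, holds with equality throughout. So both distributions attain the supremum in $T$, we have $m>0$, and \eqref{equ_cs} is an equality for a single record. Let $S$ be the selection indicator. Equality in the Cauchy-Schwarz inequality means that, almost surely under $\mathcal D^0$,
\[
\frac{Sx}{NA(t)}=\alpha+\alpha'S\,\xi(t)\big(x-u(t)\big)
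\]
for constants $\alpha$ and $\alpha'$. Here $\alpha$ is the mean of the left side, which is positive because $J>0$.

The identity fails when $S=0$, so $A=1$ almost everywhere and $\est_{\mathrm{HT}}$ is the sample mean. Since $u<1$, the outcome $x=0$ has positive probability, which gives $\alpha=\alpha'\xi u$ and hence $u>0$. The outcome $x=1$ then gives $\alpha'\xi=1/N$. Thus $\xi$ and $u$ are constant, and all the baselines $a_i=u-\xi u(1-u)$ equal a common value $a<1/2$. The objective of the sample mean under $\mathcal D^-$ is therefore $\gamma a(1-a)/N$. This is less than its value $\gamma/(4N)$ for binary data with $p\equiv1/2$, so $\mathcal D^-$ does not attain the supremum. This contradiction proves the strict inequality.

Finally, take $x\equiv1$. By the Cauchy-Schwarz inequality and \eqref{equ_budget},
\[
T(A,\est_{\mathrm{HT}})\ge\frac\gamma N\Big(\frac1{\bar\theta}\int\frac{\mathrm d\nu}{A}-1\Big)\ge\frac{\gamma}{\bar\theta^2B_0}\Big(\int\sqrt{\vc}\dd\nu\Big)^2-\frac\gamma N .
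\]
This tends to infinity as $B_0\downarrow0$, while the constant estimator $1/2$ shows that $R\le\beta/2$. \qed

\end{document}
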